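# Waterfall Rankings: Optimal Product Ranking under Waning Attention in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A customer reads a list of products from the top until she buys one or runs out of attention. The retailer chooses the products and their order to maximize revenue. When the attention span has an increasing failure rate (IFR), only approximations were known to be computable in polynomial time. We show that an optimal ranking can be computed in polynomial time. The idea is to view the list as an advertising waterfall whose prices depend on the position. We use this view to prove that the relative order of any two products is determined by the position of just one of them, which leads to a dynamic program. The same structure handles decreasing failure rates, exactly when all products can be listed and by a fully polynomial approximation scheme otherwise. For IFR spans, we also obtain a truthful welfare-optimal ad auction and a learning algorithm with near-optimal regret against the best ranking. Both run in polynomial time.

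## 1 Introduction

Online stores and search engines show their products and ads in ordered lists. An item earns money only if the user reaches it. She may leave earlier because another item satisfied her, or because her *attention span*, the number of items that she is willing to view, has run out. What is known about optimizing the list depends on the span.

- The span may be fixed or geometric. Then the listed items are sorted by an index, and a dynamic program selects them [1, 6, 9].
- The span may have an *increasing failure rate (IFR)*, so that the user becomes more likely to quit as she reads on. Examples are uniform, binomial and Poisson spans. This is the setting of Chen, Li and Yang [6], who ask whether an optimal ranking can be found efficiently and give a $1/e$-approximation.
- The span may be arbitrary. This is the cascade model with position-dependent multipliers of Kempe and Mahdian [9], who give a $(1/4-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. Brubach et al. [4] give a $1/2$-approximation for product ranking. To our knowledge, this is also the best published polynomial-time guarantee for IFR spans.

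The last two cases are difficult because the better order of two adjacent items depends on where they stand. So the items cannot be sorted in advance.

This paper settles the IFR case. Our contributions are as follows.

- We give an algorithm, PivotRank, that finds an optimal ranking of $N$ items in $O(N^5)$ arithmetic operations, for any IFR span and any number of slots.
- We prove an exchange lemma for items that are far apart. It builds on the analysis of *waterfall bandits* by Kveton et al. [10], where the revenue of the rest of a waterfall is bounded by the price ahead of it.
- We treat spans with a *decreasing failure rate (DFR)*, such as power laws. PivotRank is exact when there is a slot for every item. With fewer slots, we give a fully polynomial-time approximation scheme (FPTAS).
- We derive two consequences for IFR spans.
  - The VCG mechanism for cascade ad auctions runs in polynomial time.
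  - A retailer who knows neither the purchase probabilities nor the span distribution can attain $\tilde O(\sqrt{NT})$ regret in $T$ steps, in polynomial time. The benchmark is the optimal ranking, with no approximation factor.

We make no claim about the complexity of the problem when the failure rate is not monotone.

## 2 Ranking with a Random Attention Span

Let $[N]=\{1,\dots,N\}$ be a set of items and $K\le N$ be the number of slots. Item $a$ has a *value* $v_a\ge 0$, which is its expected payoff when viewed, and a *continuation probability* $c_a\in[0,1]$. After viewing item $a$ at position $k$, the user moves on with probability $\rho_k c_a$, where $\rho_k\in[0,1]$. Thus $1-\rho_k$ is the failure rate of the span, and $\lambda_k=\prod_{l<k}\rho_l$ is the probability that the span is at least $k$. All inputs are rational, and we scale the values so that $\max_a v_a=1$.

A *ranking* is a list $A=(a_1,\dots,a_K)$ of distinct items. Its expected revenue is
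$$
f(A)=\sum_{k=1}^K \lambda_k\Big[\prod_{l<k}c_{a_l}\Big]v_{a_k}. \tag{1}
$$
The goal is to maximize $f$. Appending an item never lowers the revenue, so shorter lists need not be considered.

This is the model of [9]. The model of [4, 6] is the special case $v_a=r_aq_a$ and $c_a=1-q_a$, where $r_a$ is the revenue from selling product $a$ and $q_a$ is its purchase probability.

An instance is *IFR* if $\rho_1\ge\dots\ge\rho_{K-1}$, and *DFR* if $\rho_1\le\dots\le\rho_{K-1}$. For example, $\lambda_k=1/k$ and $\lambda_k=1/\log_2(1+k)$ are DFR.

### 2.1 Regular Instances

We first put the input in a convenient form. In an IFR instance, we set $\rho_K=\dots=\rho_N=0$ and then raise the number of slots to $N$. The added slots earn nothing, so the problem is unchanged. In a DFR instance, we set $\rho_K=1$, which does not affect (1). In both cases, $\rho_1,\dots,\rho_K$ is now a monotone sequence.

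The *price* of item $a$ at rate $\rho$ is
$$
p_a(\rho)=\frac{v_a}{1-\rho c_a}.
$$
We call an instance *regular* if all $v_a$ and $\rho_k$ lie in $(0,1]$, all $c_a$ lie in $(0,1)$, and the prices $p_1(\rho_k),\dots,p_N(\rho_k)$ are distinct for each $k\in[K]$. A small perturbation makes any instance regular, keeps the rates monotone, and creates no new optimal rankings (Appendix A.1).

Finally, we number the items of a regular instance so that
$$
c_1\ge\dots\ge c_N \ \text{ in the IFR case},\qquad c_1\le\dots\le c_N\ \text{ in the DFR case}. \tag{2}
$$

## 3 The Ranking as a Waterfall

In a *waterfall* [10], a publisher offers an ad slot to a sequence of ad networks. The $k$-th network accepts its price $P_k$ with probability $w_k$, and the first acceptance ends the process. If we take $w_k=1-\rho_kc_{a_k}$ and $P_k=p_{a_k}(\rho_k)$, then (1) becomes
$$
f(A)=\sum_{k=1}^K\Big[\prod_{l<k}(1-w_l)\Big]w_kP_k,
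$$
which is the revenue of that waterfall.

The monotonicity lemma of [10] rests on the following fact. When the prices descend, the revenue of everything behind an offer is at most the price of that offer. The effect of changing the offer therefore has a known sign, whatever stands behind it.

An optimal ranking of a regular IFR instance is a descending waterfall. Indeed, swapping two neighbors shows that $p_{a_k}(\rho_k)\ge p_{a_{k+1}}(\rho_k)$, and the latter is at least $p_{a_{k+1}}(\rho_{k+1})$. This suggests applying the same fact to the stretch between two positions $i<j$. We summarize the stretch by
$$
\alpha=\sum_{i<k<j}\frac{\lambda_k}{\lambda_i}\Big[\prod_{i<l<k}c_{a_l}\Big]v_{a_k},
\qquad
\mu=\frac{\lambda_j}{\lambda_i}\prod_{i<l<j}c_{a_l}. \tag{3}
$$
Once entered, the stretch earns $\alpha/\rho_i$ and passes the user on with probability $\mu/\rho_i$. So a nonempty stretch acts as a single ad network with price $\alpha/(\rho_i-\mu)$. In a descending waterfall, this price lies between $P_j$ and $P_i$.

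Lemma 1 below gives these two bounds in a form that holds for all rates. They are enough to analyze a swap of $a_i$ and $a_j$ without knowing the items between them.

## 4 PivotRank Algorithm

PivotRank resembles quicksort. It takes the lowest-numbered item $x$ as a pivot and tries each position $k$ for it. Items with a higher price than $x$ at rate $\rho_k$ go ahead of $x$, and the others go behind. The recursion is efficient because each subproblem is identified by the two pivots that enclose it.

A *marker* is a pair $(x,k)$ of an item and a position. We add two end markers, $\bot=(0,0)$ and $\top=(0,K+1)$. For markers $s=(y,i)$ and $t=(z,j)$ with $i<j$, let
$$
S(s,t)=\big\{a\in[N]:\ a>\max\{y,z\},\ \ p_a(\rho_i)<p_y(\rho_i),\ \ p_a(\rho_j)>p_z(\rho_j)\big\},
$$
where the price test of an end marker is omitted. Let $C(s,t)=\prod_{a\in S(s,t)}c_a$.

**Algorithm 1 (PivotRank).**

*Input:* A regular IFR or DFR instance with $K=N$, numbered as in (2).

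For all markers $s=(y,i)$ and $t=(z,j)$ with $i<j$, in increasing order of $j-i$:

1. If $|S(s,t)|\ne j-i-1$, set $F(s,t)=-\infty$.
2. Otherwise, if $j=i+1$, set $F(s,t)=0$.
3. Otherwise, let $x=\min S(s,t)$, write $m_k=(x,k)$, and set
$$
F(s,t)=\max_{i<k<j}\Big\{F(s,m_k)+C(s,m_k)\big[\lambda_kv_x+c_xF(m_k,t)\big]\Big\}. \tag{4}
$$

*Output:* The ranking obtained by tracing the maximizers from $F(\bot,\top)$.

As an illustration, take Example 1 of [6] and ignore the perturbation. There are two slots, $\rho_1=0.1$, and the items are $(v,c)=(0.9,0.9)$, $(0.988,0.48)$ and $(1,0)$. Their prices are about $0.989, 1.038, 1$ at rate $0.1$, and $0.9, 0.988, 1$ at rate $0$. Item 1 has the lowest price at both rates, so only the added third slot passes the size test. Item 2 passes in positions 1 and 2, with revenues $1.036$ and $1$. The algorithm returns the former, which is the optimum.

## 5 Analysis

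Our main result is that PivotRank is exact.

**Theorem 1.** *An optimal ranking can be computed in polynomial time for every IFR instance, and for every DFR instance with $K=N$. The computation takes $O(N^5)$ arithmetic operations on numbers of polynomial length.*

*Proof.* We outline the argument here and give all details in Appendix A. Let $A$ be an optimal ranking of a regular instance. Fix positions $i<j$, write $a=a_i$ and $b=a_j$, and define $\alpha$ and $\mu$ by (3). Let $\rho^-,\rho^+\in(0,1]$ be any numbers such that $\rho^-\le\rho_k\le\rho^+$ for all $i\le k<j$.

The first step bounds the stretch by the prices at its ends.

**Lemma 1.** $(\rho^--\mu)\,p_b(\rho^-)\le\alpha\le(\rho^+-\mu)\,p_a(\rho^+)$.

The second step uses these bounds to eliminate the stretch from the condition that swapping $a$ and $b$ does not pay.

**Lemma 2.** *If $c_a\ge c_b$, then $p_a(\rho^+)\ge p_b(\rho^+)$. If $c_a\le c_b$, then $p_a(\rho^-)\ge p_b(\rho^-)$.*

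Neither lemma needs monotone rates. When the rates are monotone, we can take $\rho^-$ and $\rho^+$ to be the rates at the positions of the two items. This gives the rule that the algorithm follows.

**Lemma 3.** *Let $A$ be an optimal ranking of a regular IFR or DFR instance, numbered as in (2). Suppose that $A$ has item $x$ at position $k$ and also lists an item $y>x$. Then $y$ is ahead of $x$ if and only if $p_y(\rho_k)>p_x(\rho_k)$.*

By Lemma 3, repeatedly splitting $A$ at its lowest-numbered item produces only sets of the form $S(s,t)$. Hence $A$ is among the solutions considered in (4). Conversely, the size test ensures that each considered solution lists every item once. There are $O(N^4)$ pairs of markers, and each takes $O(N)$ operations. ∎

The two cases of Theorem 1 differ because a limit on the slots acts as a final rate of zero. This preserves IFR but destroys DFR. Lemma 3 still orders the listed items of a DFR instance, but the best selection within a stretch now depends on the revenue behind it. Rounding that revenue gives the following result, which we prove in Appendix B.

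**Theorem 2.** *For every DFR instance and $\varepsilon\in(0,1)$, a ranking with revenue at least $(1-\varepsilon)\max_A f(A)$ can be computed in $O(N^3K^5/\varepsilon)$ arithmetic operations on numbers of polynomial length.*

## 6 Applications

### 6.1 Ad Auctions

In a cascade auction [7, 9], $v_a$ is the bid of advertiser $a$ times the probability that her ad is clicked when viewed. Then (1) is the reported welfare. The VCG mechanism maximizes it once with all advertisers, and once with each bid set to zero. Changing the bids does not change the rates, so $N+1$ calls to Theorem 1 suffice.

**Corollary 1.** *Cascade auctions that are IFR, or DFR with $K=N$, have a deterministic, truthful and individually rational mechanism that maximizes welfare exactly and runs in polynomial time.*

### 6.2 Learning to Rank

Now a retailer faces $T$ independent customers. The revenues $r_a\in[0,1]$ are known. The purchase probabilities $q_a$ and the failure rates $h_k=1-\rho_k$ are unknown, except that $h_1\le\dots\le h_{K-1}$. At step $t$, the retailer shows a ranking $A_t$, and observes the last viewed position and whether the product there was bought. The regret is
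$$
R(T)=T\max_Af(A)-\mathbb E\Big[\sum_{t=1}^Tf(A_t)\Big].
$$

We follow the optimistic scheme of [10], with PivotRank as the oracle. Each $q_a$ and $h_k$ is the mean of a coin, which is observed when the customer reaches it. Let $L=\ln(4NT^2)$. A coin with $n\ge1$ observations and empirical mean $\hat\theta$ has the confidence interval
$$
\big\{\theta\in[0,1]:\ |\sqrt\theta-\sqrt{\hat\theta}|\le2\sqrt{L/n}\big\}.
$$
A coin with no observations has the interval $[0,1]$.

At each step, we round the endpoints outward to multiples of $1/T$. We let $\tilde q_a$ be the upper endpoint for $q_a$, and $\tilde h_k$ be the largest of the lower endpoints for $h_1,\dots,h_k$. The instance $(\tilde q,\tilde h)$ is IFR, so Theorem 1 applies, and we show its optimal ranking.

**Theorem 3.** *This algorithm runs in polynomial time and has regret*
$$
R(T)\le8\sqrt{BT}+17B+1,\qquad\text{where } B=2NL(2+\ln T).
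$$

The proof is in Appendix C. Since also $R(T)\le T$, the regret is $\tilde O(\sqrt{NT})$. This is optimal up to logarithmic factors for $T\ge N$, because the case $h_1=1$ is an $N$-armed Bernoulli bandit, whose worst-case regret is $\Omega(\sqrt{NT})$ [2].

## 7 Related Work

Our results connect product ranking, ad auctions and sequencing.

The closest work is that of Chen, Li and Yang [6]. They solve fixed spans, geometric spans, and instances where the optimal rankings for fixed spans are prefixes of one another. Their $1/e$ guarantee for IFR spans holds against a retailer who sees the realized span, and an optimal ranking inherits it. The approximations of [4, 9] apply to all spans, whereas our algorithms need a monotone failure rate. For a constant rate, $p_a(\rho)$ is the known sorting index [1, 9]. The fixed-span problem is also the simultaneous search problem of Chade and Smith [5].

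Farina and Gatti [7] compute optimal cascade allocations for arbitrary multipliers in time exponential in $K$, and give truthful approximate mechanisms. Jiang, Gao and Cai [8] give a truthful-in-expectation $1/2$-approximation in a different cascade model, where click rates are specific to each pair of an ad and a position.

From waterfall bandits [10] we take the bound on a descending waterfall by its leading price. We also take the decomposition of regret over observed offers, which extends that of cascading bandits [11]. The benefit of variance-aware confidence intervals in cascades was shown by Vial et al. [13]. The statistical argument in Theorem 3 combines these ideas, and the new ingredient is the exact oracle. The learning algorithm of [6] allows customer and product features, which ours does not. However, its regret is measured against an approximation.

Splitting a sequence at an extreme element, so that only polynomially many subsets arise, goes back to Lawler's algorithm for total tardiness [12]. Lemma 2 is similar in spirit to the results of Bansal et al. [3], who extend precedence rules from adjacent to distant jobs in scheduling with nonlinear costs. Both works concern other objectives.

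## 8 Conclusions

We show that product ranking with an IFR attention span is solvable exactly in polynomial time. The reason is that a stretch of an optimal ranking behaves as one ad network, whose price is bounded by the prices at its ends. As a result, the position of a pivot determines the side of every higher-numbered item.

Several questions remain. We do not know whether DFR instances with $K<N$ can be solved exactly in polynomial time. The same question arises for failure rates that change direction once, where Lemma 2 holds but does not determine the order. We also did not try to optimize the $O(N^5)$ running time.

## References

[1] G. Aggarwal, J. Feldman, S. Muthukrishnan and M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

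[3] N. Bansal, C. Dürr, N. K. Thang and Ó. C. Vásquez. The local–global conjecture for scheduling with non-linear cost. *Journal of Scheduling*, 2017.

[4] B. Brubach, N. Grammel, W. Ma and A. Srinivasan. Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963.

[5] H. Chade and L. Smith. Simultaneous search. *Econometrica*, 2006.

[6] N. Chen, A. Li and S. Yang. Revenue maximization and learning in product ranking. arXiv:2012.03800.

[7] G. Farina and N. Gatti. Ad auctions and cascade model: GSP inefficiency and algorithms. AAAI, 2016. arXiv:1511.07397.

[8] T. Jiang, M. Gao and S. Cai. A truthful-in-expectation 2-approximation for pair-specific cascade auctions in AI-generated content. arXiv:2610.34236.

[9] D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.

[10] B. Kveton, S. Mahdian, S. Muthukrishnan, Z. Wen and Y. Xian. Waterfall bandits: Learning to sell ads online. arXiv:1904.09404.

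[11] B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[12] E. L. Lawler. A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics*, 1977.

[13] D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

## A Appendix: Proof of Theorem 1

### A.1 Reduction to Regular Instances

Let $D$ be a common denominator of the input numbers, and let $0<\delta\le D^{-2N}/(5N^2)$. For Theorem 1, we take $\delta$ equal to this bound. We make three changes.

1. Replace each $\rho_k$ by $\max\{\rho_k,\delta\}$. This keeps the rates monotone.
2. Clip each $c_a$ to $[\delta,1-\delta]$.
3. For $a=1,\dots,N$ in turn, replace $v_a$ by one of the numbers $(1-\delta)v_a+m\delta/N^2$ with $m\in[N^2]$. Choose it so that $p_a(\rho_k)\ne p_b(\rho_k)$ for all $b<a$ and $k\in[K]$.

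In the last step, each pair $(b,k)$ excludes at most one candidate. There are fewer than $N^2$ pairs, so a choice exists. The new instance is regular, its numbers have polynomial length, and it is found in $O(N^5)$ operations.

Every parameter stays in $[0,1]$ and moves by at most $\delta$. Since (1) has at most $N$ terms, each a product of fewer than $2N$ parameters, every revenue moves by at most $2N^2\delta<D^{-2N}/2$. The original revenues are integer multiples of $D^{-2N}$. Hence a ranking that is optimal after the perturbation was optimal before it.

### A.2 Proofs of the Lemmas

Permuting the items in an interval of positions does not change the terms of (1) outside that interval, because the product of their continuation probabilities stays the same. So we only compare the terms inside it. In a regular instance, the common factors that we cancel are positive.

**Proof of Lemma 1.** First, move $a$ to position $j-1$, and move each of $a_{i+1},\dots,a_{j-1}$ one position ahead. Divide the terms of positions $i,\dots,j-1$ by $\lambda_i\prod_{l<i}c_{a_l}$. Before the move, they sum to $v_a+c_a\alpha$. After the move, they sum to
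$$
\sum_{i<k<j}\frac{\lambda_{k-1}}{\lambda_i}\Big[\prod_{i<l<k}c_{a_l}\Big]v_{a_k}
+\frac{\lambda_{j-1}}{\lambda_i}\Big[\prod_{i<l<j}c_{a_l}\Big]v_a
\ \ge\ \frac{\alpha+\mu v_a}{\rho^+},
$$
because $\lambda_{k-1}\ge\lambda_k/\rho^+$ for $i<k\le j$. Since $A$ is optimal, $\rho^+(v_a+c_a\alpha)\ge\alpha+\mu v_a$. This rearranges to $\alpha(1-\rho^+c_a)\le(\rho^+-\mu)v_a$, which is the upper bound.

Second, start again from $A$. Move $b$ to position $i+1$, and move each of $a_{i+1},\dots,a_{j-1}$ one position back. Divide the terms of positions $i+1,\dots,j$ by $\lambda_i\prod_{l\le i}c_{a_l}$. Before the move, they sum to $\alpha+\mu v_b$. After the move, they sum to
$$
\rho_iv_b+c_b\sum_{i<k<j}\frac{\lambda_{k+1}}{\lambda_i}\Big[\prod_{i<l<k}c_{a_l}\Big]v_{a_k}
\ \ge\ \rho^-(v_b+c_b\alpha).
$$
Optimality gives $\alpha(1-\rho^-c_b)\ge(\rho^--\mu)v_b$, which is the lower bound. ∎

**Proof of Lemma 2.** Swapping $a$ and $b$ cannot increase the revenue. Dividing the terms of positions $i,\dots,j$ by $\lambda_i\prod_{l<i}c_{a_l}$, we get
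$$
\begin{aligned}
0\le\Delta&:=(v_a+c_a\alpha+c_a\mu v_b)-(v_b+c_b\alpha+c_b\mu v_a)\\
&=v_a(1-\mu c_b)-v_b(1-\mu c_a)+(c_a-c_b)\alpha .
\end{aligned}
$$
For every $\rho\in(0,1]$, expanding both sides shows that
$$
(1-\rho c_a)(1-\mu c_b)=(1-\rho c_b)(1-\mu c_a)-(c_a-c_b)(\rho-\mu).
$$
Substitute $v_a=(1-\rho c_a)p_a(\rho)$ and $v_b=(1-\rho c_b)p_b(\rho)$ into $\Delta$. Applying this identity to the first term, or to the second term, gives
$$
\Delta=(1-\rho c_b)(1-\mu c_a)\big[p_a(\rho)-p_b(\rho)\big]+(c_a-c_b)\big[\alpha-(\rho-\mu)p_a(\rho)\big], \tag{5}
$$
$$
\Delta=(1-\rho c_a)(1-\mu c_b)\big[p_a(\rho)-p_b(\rho)\big]+(c_a-c_b)\big[\alpha-(\rho-\mu)p_b(\rho)\big]. \tag{6}
$$
The coefficients of $p_a(\rho)-p_b(\rho)$ are positive, since $\rho,\mu\le1$ and $c_a,c_b<1$.

If $c_a\ge c_b$, use (5) with $\rho=\rho^+$. Its last term is nonpositive by the upper bound in Lemma 1. So $\Delta\ge0$ forces $p_a(\rho^+)\ge p_b(\rho^+)$.

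If $c_a\le c_b$, use (6) with $\rho=\rho^-$. Its last term is nonpositive by the lower bound in Lemma 1. So $p_a(\rho^-)\ge p_b(\rho^-)$. ∎

**Proof of Lemma 3.** Let $a$ be the earlier of $x$ and $y$, at position $i$. Let $b$ be the later one, at position $j$.

In the IFR case, $c_x\ge c_y$, and we take $\rho^+=\rho_i$ and $\rho^-=\rho_j$.

- If $x=a$, then $c_a\ge c_b$ and $\rho_k=\rho^+$.
- If $x=b$, then $c_a\le c_b$ and $\rho_k=\rho^-$.

In the DFR case, $c_x\le c_y$, and we take $\rho^-=\rho_i$ and $\rho^+=\rho_j$.

- If $x=a$, then $c_a\le c_b$ and $\rho_k=\rho^-$.
- If $x=b$, then $c_a\ge c_b$ and $\rho_k=\rho^+$.

In all four cases, Lemma 2 gives $p_a(\rho_k)\ge p_b(\rho_k)$. The inequality is strict by regularity. So the earlier item is the one with the higher price at rate $\rho_k$. ∎

### A.3 Correctness of PivotRank

For items $b_{i+1},\dots,b_{j-1}$ placed in positions $i+1,\dots,j-1$, define their *segment revenue* as
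$$
\sum_{i<k<j}\lambda_k\Big[\prod_{i<l<k}c_{b_l}\Big]v_{b_k}.
$$
We prove two claims about markers $s=(y,i)$ and $t=(z,j)$, each by induction on $j-i$. Both are immediate when $j=i+1$.

**Feasibility.** *If $F(s,t)$ is finite, then tracing the maximizers yields an ordering of $S(s,t)$ with segment revenue $F(s,t)$.*

Let $x=\min S(s,t)$, and let $m=(x,k)$ attain the maximum in (4). Every $a\in S(s,t)\setminus\{x\}$ satisfies $a>x$ and $p_a(\rho_k)\ne p_x(\rho_k)$. Therefore,
$$
S(s,t)\setminus\{x\}\subseteq S(s,m)\cup S(m,t).
$$
All three values of $F$ are finite. So the set on the left has $j-i-2$ items, and the two sets on the right have $k-i-1$ and $j-k-1$ items. It follows that they partition the set on the left.

By induction, we have orderings of $S(s,m)$ and $S(m,t)$ with segment revenues $F(s,m)$ and $F(m,t)$. Placing $x$ between them gives an ordering of $S(s,t)$, whose segment revenue is the expression in (4).

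**Optimality.** Fix an optimal ranking $A$, and set $a_0=a_{K+1}=0$. We call the pair $s=(a_i,i)$, $t=(a_j,j)$ a *block* of $A$ if $a_k>\max\{a_i,a_j\}$ for all $i<k<j$.

Since $K=N$, all items are listed. By Lemma 3, an item numbered above $\max\{a_i,a_j\}$ passes both price tests exactly when it is behind position $i$ and ahead of position $j$. So every block satisfies $S(s,t)=\{a_{i+1},\dots,a_{j-1}\}$ and passes the size test.

*For every block, $F(s,t)$ is at least the segment revenue of $a_{i+1},\dots,a_{j-1}$.*

Let $k$ be the position in $A$ of $x=\min S(s,t)$. Then $(s,m_k)$ and $(m_k,t)$ are blocks, and $C(s,m_k)=\prod_{i<l<k}c_{a_l}$. The claim follows from (4) and the induction hypothesis.

The pair $(\bot,\top)$ is a block, so $F(\bot,\top)\ge f(A)$. By feasibility, the output is a ranking with revenue $F(\bot,\top)$. It is therefore optimal.

For each of the $O(N^4)$ pairs of markers, computing $S$, $C$ and (4) takes $O(N)$ operations. Every finite entry of $F$ is a sum of at most $N$ products of fewer than $2N$ parameters, so it has polynomial length. Together with Appendix A.1, this proves Theorem 1. ∎

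## B Appendix: Proof of Theorem 2

Make the instance regular as in Appendix A.1, with the added requirement that $\delta\le\varepsilon/(8N^2)$. Then every revenue moves by at most $\varepsilon/4$.

The revenue of a ranking is $u_1$, where $u_{K+1}=0$ and $u_k=v_{a_k}+\rho_kc_{a_k}u_{k+1}$. Let $\eta=\varepsilon/(2K)$, and let $\lfloor\cdot\rfloor_\eta$ round down to a multiple of $\eta$. The *rounded revenue* is obtained by rounding after each step of this recursion. Since $\rho_kc_{a_k}\le1$, it lies in $[f(A)-\varepsilon/2,\,f(A)]$.

We maximize it by a dynamic program. Take markers $s=(y,i)$ and $t=(z,j)$, and a multiple $u$ of $\eta$ in $[0,K+1-j]$. Set $\Phi(s,t,u)=u$ if $j=i+1$. Otherwise, set
$$
\Phi(s,t,u)=\max_{m=(x,k):\ x\in S(s,t),\ i<k<j}\Phi\Big(s,\,m,\,\big\lfloor v_x+\rho_kc_x\Phi(m,t,u)\big\rfloor_\eta\Big).
$$
An empty maximum is $-\infty$, and so is any expression that involves $-\infty$. By induction, $\Phi$ is nondecreasing in $u$.

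**Feasibility.** We show that the traced list has no repeated items. The sets $S(s,m)$ and $S(m,t)$ are disjoint and exclude $x$. So it suffices to show that both lie in $S(s,t)$.

Take $a>x$. Then $c_a\ge c_x$ by (2), so the ratio $p_a(\rho)/p_x(\rho)$ is nondecreasing in $\rho$.

- If $a\in S(s,m)$, then $a$ passes the test of $s$, and $p_a(\rho_k)>p_x(\rho_k)$. When $t\ne\top$, we have $\rho_j\ge\rho_k$, and hence $p_a(\rho_j)>p_x(\rho_j)>p_z(\rho_j)$.
- If $a\in S(m,t)$, then $a$ passes the test of $t$, and $p_a(\rho_k)<p_x(\rho_k)$. When $s\ne\bot$, we have $\rho_i\le\rho_k$, and hence $p_a(\rho_i)<p_x(\rho_i)<p_y(\rho_i)$.

In both cases, $a\in S(s,t)$. So a finite $\Phi(\bot,\top,0)$ is the rounded revenue of a ranking.

**Optimality.** Let $A$ be an optimal ranking of the regular instance, and let $(s,t)$ be a block of $A$. By Lemma 3, the items $a_{i+1},\dots,a_{j-1}$ belong to $S(s,t)$. The lowest-numbered one, at its position in $A$, is thus an admissible $m$, and it splits the block into two blocks.

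By induction and monotonicity in $u$, $\Phi(s,t,u)$ is at least the result of running the rounded recursion through $a_{j-1},\dots,a_{i+1}$ from $u$. In particular, $\Phi(\bot,\top,0)\ge f(A)-\varepsilon/2$.

In the original instance, the output therefore loses at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$. The optimum is at least $\max_av_a=1$, which gives the claimed ratio. The table has $O(N^2K^4/\varepsilon)$ entries, and each takes $O(NK)$ operations. In step 3 of Appendix A.1, each item has fewer than $NK$ excluded candidates. They can be listed and marked among the first $NK$ values of $m$, so the perturbation fits in the same bound. ∎

## C Appendix: Proof of Theorem 3

The running time follows from Theorem 1. For the regret, view a ranking as a waterfall of $2K-1$ independent coins. The purchase coin of each product $a$ has price $r_a$. Between positions $k$ and $k+1$ there is a quitting coin with mean $h_k$ and price $0$. The first success ends the visit. There are at most $2N$ different coins.

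For a coin $e$, let $\theta_e$ be its mean and $\tilde\theta_{t,e}$ be the value used at step $t$. Let $n_{t,e}$ be its number of observations before step $t$, and let $\xi_{t,e}=L/\max\{n_{t,e},1\}$. Let $\pi_{t,e}$ be the probability, given the history, that it is observed at step $t$.

**Confidence intervals.** By Bernstein's inequality, the mean $\hat\theta$ of $n$ independent Bernoulli variables with mean $\theta$ satisfies
$$
|\hat\theta-\theta|\le\sqrt{2\theta L/n}+L/n
$$
with probability at least $1-2e^{-L}$. This inequality implies $\sqrt{\hat\theta}\le\sqrt\theta+\sqrt{L/n}$, and also
$$
\sqrt\theta\le\sqrt{L/(2n)}+\sqrt{\hat\theta+3L/(2n)}\le\sqrt{\hat\theta}+2\sqrt{L/n}.
$$
By a union bound over the coins and $n\le T$, all intervals contain their means at all steps with probability at least $1-1/T$.

Call a step *good* if all of its intervals contain their means. Revenues lie in $[0,1]$, so the other steps add at most $1$ to the expected regret.

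At a good step, $\tilde q_a\ge q_a$. Since the failure rates are nondecreasing, $\tilde h_k$ lies between $h_k$ and the lower endpoint for $h_k$. The square roots of two points in the same unrounded interval differ by at most $4\sqrt{\xi_{t,e}}$. Rounding moves an endpoint by at most $1/T\le\xi_{t,e}$. Therefore,
$$
|\tilde\theta_{t,e}-\theta_e|\le8\sqrt{\theta_e\xi_{t,e}}+17\xi_{t,e}. \tag{7}
$$

**Optimism.** Fix a good step, and let $\tilde f$ be the revenue under $(\tilde q,\tilde h)$. We show that $\tilde f(A_t)\ge f(A^*)$, where $A^*=(a_1,\dots,a_K)$ is optimal.

Let $u_k$ be the true revenue of $A^*$ given that position $k$ is viewed. We construct, for $k=K,\dots,1$, a sublist $B_k$ of $(a_k,\dots,a_K)$. When it is shown from position $k$, its optimistic revenue $\tilde u_k$, given that this position is viewed, will be at least $u_k$.

Start with an empty $B_{K+1}$. Let $g=(1-\tilde h_k)\tilde u_{k+1}$, with $g=0$ for $k=K$, and let $a=a_k$. Then
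$$
u_k\le q_ar_a+(1-q_a)g\le\max\{g,\ \tilde q_ar_a+(1-\tilde q_a)g\}.
$$
The first inequality uses $\tilde h_k\le h_k$ and $\tilde u_{k+1}\ge u_{k+1}$. The second holds because the middle expression is affine in $q_a\in[0,\tilde q_a]$.

The second term of the maximum is attained by putting $a$ ahead of $B_{k+1}$. The first is attained or exceeded by showing $B_{k+1}$ from position $k$, because the multipliers are nonincreasing. Let $B_k$ be the better of these two lists. Extending $B_1$ to $K$ items gives $\tilde f(A_t)\ge\tilde u_1\ge f(A^*)$.

**Decomposition.** Consider a coin $e$ of $A_t$ with price $P_e$. Let $V$ and $\tilde V$ be the true and optimistic revenues of the waterfall from $e$ on. Let $V'$ and $\tilde V'$ be those from the next coin on. Then
$$
\tilde V-V=(\tilde\theta_{t,e}-\theta_e)(P_e-\tilde V')+(1-\theta_e)(\tilde V'-V').
$$
We unroll this identity and use $|P_e-\tilde V'|\le1$. At a good step, this gives
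$$
f(A^*)-f(A_t)\le\tilde f(A_t)-f(A_t)\le\sum_e\pi_{t,e}\,|\tilde\theta_{t,e}-\theta_e|.
$$
At most one observed coin succeeds in a visit, so $\sum_e\pi_{t,e}\theta_e\le1$. Let $Y_t=\sum_e\pi_{t,e}\xi_{t,e}$. By (7) and the Cauchy–Schwarz inequality, the regret of a good step is at most $8\sqrt{Y_t}+17Y_t$.

Each observation of a coin increases its count by one. Hence
$$
\mathbb E\Big[\sum_{t=1}^TY_t\Big]\le2NL\sum_{n=0}^{T-1}\frac1{\max\{n,1\}}\le B.
$$
By Jensen's inequality, $\mathbb E\big[\sum_t\sqrt{Y_t}\big]\le\sqrt{BT}$. Adding the contribution of the steps that are not good yields $R(T)\le8\sqrt{BT}+17B+1$. ∎
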